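# Janus: Enforcing Risk Bounding Functions in Chance Constrained MDPs by Sampling Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk bounding function $\Delta$ limits the probability of failure of a policy by a concave function of its expected reward. The Vulcan planner of Ayton and Williams enforces such a bound during Monte Carlo search, but it finishes by enumerating every outcome of the actions it returns. We ask which functions can be enforced exactly when outcomes can only be sampled, and find a dichotomy. If $\Delta(x)\ge cx^{\beta}$ for some $c>0$ and $\beta<1$, sampling enforces the bound with no loss of reward. Otherwise, as for $\Delta$ proportional to $x$, a sampling planner that respects the bound earns nothing whenever its first move must carry risk. We then determine the cost of enforcement for a given policy. Losing reward $\varepsilon$ takes $\Theta(1/\varepsilon)$ expected rollouts, independently of the horizon, the state space and the scale of $\Delta$. For a constant bound, $2\lceil 1/\varepsilon\rceil$ suffice. Finally, with a constant bound and a hard budget of $k$ rollouts, the optimal loss is $\Theta(1/\sqrt{k\log k})$, and its leading constant tends to $1/e$ as the bound becomes small.

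## 1. Introduction

A chance constrained Markov decision process (CCMDP) asks for the best policy among those that are unlikely to fail. Ayton and Williams (2018) let the tolerated probability of failure grow with expected reward, through a concave nondecreasing risk bounding function. Their planner, Vulcan, replaces this requirement by a stronger condition on each state history, which can be tested during tree search.

Vulcan's guarantee does not come from sampling alone. When the search ends, a *cleanup* step visits all unsampled immediate outcomes of the chosen actions, which is impossible if the model is available only as a simulator. The condition on histories also excludes some feasible policies, however long the search runs. It is natural to ask whether either feature is necessary.

In this paper we show that the answer depends only on how the risk bounding function behaves near zero reward. If it lies above a multiple of some power $x^\beta$ with $\beta<1$, both features can be removed. If it does not, no amount of sampling can replace enumeration. Positive constants and square roots are of the first kind. The nonconstant functions in Vulcan's experiments are of the second.

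For functions of the first kind, enforcing the bound is much cheaper than estimating the risk. Our algorithm, Janus, loses reward $\varepsilon$ on a feasible policy after $O(1/\varepsilon)$ expected rollouts, where an estimate of that accuracy needs order $1/\varepsilon^2$. A variant for constant bounds and a fixed budget of $k$ rollouts also improves on the Monte Carlo rate $k^{-1/2}$. We prove matching lower bounds for both.

## 2. Motivating Scenario

Suppose a survey vehicle is about to be sent under an ice shelf with a policy produced by a learning system. The collision probability of a single maneuver can be computed from the vehicle's position estimate. Its future measurements come from an ocean simulator, whose outcomes can be drawn but not listed. The vehicle can always abandon the survey and wait for recovery.

The operators want a procedure that simulates the policy, decides whether to launch, and perhaps sets a rule for abandoning the survey. The risk bound must hold whether or not the policy is any good, and a policy that already meets it should rarely be disturbed.

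Let the bound be $10^{-9}$. A policy can violate it through a dangerous branch that appears once in $10^8$ simulations, so a short simulation cannot certify the policy. Janus nevertheless enforces this bound exactly. On a feasible policy it uses at most 200 rollouts on average and interferes with probability at most 1%.

## 3. Problem Statement

We use the finite CCMDPs $\langle\mathcal S,\mathcal C,\mathcal A,T,R,\gamma,s_0,n,\Delta\rangle$ of Ayton and Williams. Here $\mathcal S$ and $\mathcal A$ are the states and actions, $T$ and $R$ are the transition and reward functions, $\gamma$ is the discount factor, $s_0$ is the initial state and $n$ is the horizon. Leaving the safe set $\mathcal C$ is a failure and ends the mission. Action $a$ fails from state $s$ with probability $r(s,a)<1$. We assume the following.

- Rewards are nonnegative, a failing transition earns nothing, and the discounted lifetime reward is at most 1.
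- A *stop* action is always available. It leads without risk to an absorbing safe state $s_\bot$, and transitions into $s_\bot$ earn nothing.
- The function $\Delta:[0,1]\to[0,1]$ is concave and nondecreasing.
- Everything is known except the law $Q(\cdot\mid s,a)$ of the successor given that it is safe. A simulator call draws once from this law.

Policies may be randomized and history dependent. Write $x(\pi)$ for the expected lifetime reward of $\pi$ and $er(\pi)$ for its probability of failure. The policy is *feasible* if $(x(\pi),er(\pi))$ belongs to

$$\mathcal R_\Delta=\{(x,y):0\le x\le1,\ y\le\Delta(x)\}.$$

This region is convex and contains the origin. Raising $x$ or lowering $y$ preserves membership.

A *planner* makes simulator calls and may then launch a policy. If it never launches, there is no risk and no reward. Averaging over its samples and coins gives a randomized policy, and the planner is *sound* if this policy is feasible in every CCMDP with risk bounding function $\Delta$. Soundness thus bounds the overall probability that one use of the planner ends in failure, with no confidence parameter. It does not assert feasibility conditional on the samples.

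A *rollout* of $\pi$ is a history generated by following $\pi$ and drawing successors from $Q$. A *guard* is given a policy $\pi$, observes independent rollouts of it, and may launch $\pi$ with a rule for stopping early. It is sound if the result is feasible for every CCMDP and every $\pi$. Its *cost* is the number of rollouts. Its *loss* on a feasible $\pi$ is $x(\pi)$ minus the expected reward obtained. By convexity, any planner followed by a sound guard is sound.

We seek the functions $\Delta$ that admit useful sound planners and guards, and the least cost of a given loss.

## 4. Overview of Approach

An infeasible policy can often be made feasible by launching it with probability less than one. Soundness therefore requires only that the probability of withholding a policy grow fast enough with its violation. It does not require us to learn whether the policy is feasible.

The violation $(er-\Delta(x))^+$ is a convex function of two means. We build a sampling loop, called an *audit*, whose probability of running forever is at least this violation. To handle policies of small reward, for which little risk is allowed, we also wait for several rewarding rollouts. Finitely many observations can make a launch polynomially unlikely in the reward but no more unlikely than that, which is the source of the dichotomy.

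For efficiency, we give the mission a random cap on its accumulated risk. If risk varies widely between histories, audits are noisy. An exponentially distributed cap then creates a margin proportional to the second moment of the risk, and the two effects cancel.

After reviewing related work, we prove the dichotomy, present the two algorithms, and establish the lower bounds.

## 5. Related Work

### 5.1 Planning and Shielding under Chance Constraints

The closest work is that of Ayton and Williams (2018). The change of measure in our Lemma 1 is the one behind their sequence execution risk. Brázdil et al. (2020) combine tree search with learned risk predictions. Vaswani et al. (2022) and Lu and Yi (2026) bound the samples needed to learn constrained and chance constrained policies. Lu and Yi's validation step uses a number of trajectories proportional to the inverse square of an absolute safety margin. These sample bounds certify the returned policy with high probability, which is a different requirement from soundness, and they do not assume that immediate risks are known.

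Heck et al. (2026, Theorem 3) prove that, in general, no shield acting on the current history alone can enforce a failure probability while leaving every feasible policy unchanged. Theorem 1 shows that both properties become attainable, for policies of positive reward, when the policy can be simulated before launch.

### 5.2 Conformal Risk Control

Conformal risk control (Angelopoulos et al., 2024) bounds a monotone loss on average over calibration data, which is our notion of soundness for constant $\Delta$. Bai and Ramdas (2026) improve it uniformly and characterize the rules that are valid for all exchangeable data. As noted in Section 9.1, all such rules can lose order $k^{-1/2}$ from $k$ samples. We obtain a smaller order by using independence. Vovk (2025) studies gains from independence in prediction.

### 5.3 Bernoulli Factories

A Bernoulli factory turns a coin of unknown bias into one whose bias is a prescribed function of the first. Our impossibility proof adapts the polynomial lower bound of Keane and O'Brien (1994). The audit is a one-sided, vector-valued form of the constructions of Nacu and Peres (2005) and Łatuszyński et al. (2011). Huber (2016) showed that linear factories with margin $\varepsilon$ have cost of order $1/\varepsilon$. Dughmi et al. (2017) used factories and races between coins to satisfy incentive constraints exactly. Our contributions are the classification of risk bounding functions, costs that do not grow as the permitted risk shrinks, and the sharp loss at a fixed budget.

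## 6. Risk Bounding Functions That Sampling Can Enforce

### 6.1 Risk and Reward of a Rollout

For a rollout $h=(s_0,a_0,\dots,s_n)$, put $q_t=\prod_{i<t}(1-r(s_i,a_i))$ and

$$\rho(h)=1-q_n,\qquad v(h)=\sum_{t<n}\gamma^tq_{t+1}R(s_t,a_t,s_{t+1}).$$

Both lie in $[0,1]$. Vulcan's sequence execution risk is $\rho/(1-\rho)$. The policy $\pi^\kappa$ with *cap* $\kappa\ge0$ follows $\pi$, except that it stops instead of taking an action that would make $1-q_{t+1}>\kappa$.

**Lemma 1.** *Over rollouts of $\pi$,*

$$er(\pi)=\mathbb E\rho,\qquad x(\pi)=\mathbb Ev,\qquad er(\pi^\kappa)\le\mathbb E\min(\rho,\kappa),\qquad x(\pi^\kappa)\ge\mathbb E[v\mathbf 1_{\rho\le\kappa}].$$

*Proof.* The true probability of a safe prefix of length $t$ is $q_t$ times its probability in a rollout. Summing over complete histories gives the first identity, and summing the reward of each step gives the second. Rollouts of $\pi^\kappa$ are truncated rollouts of $\pi$. Truncation leaves risk at most $\min(\rho,\kappa)$ and changes nothing when $\rho\le\kappa$. Applying the identities to $\pi^\kappa$ gives the inequalities. ∎

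### 6.2 Dichotomy and Proof

Call $\Delta$ *power bounded* if, for some $c\in(0,1]$ and integer $m\ge1$,

$$\Delta(x)\ge c\,x^{m/(m+1)}\qquad\text{for all }x\in[0,1].\tag{1}$$

**Theorem 1.**

*(i) If $\Delta$ is power bounded, there is a sound guard that launches every feasible policy of positive reward, unchanged, with probability one. There are also sound planners using at most $k$ simulator calls whose reward converges to the optimal feasible reward in every CCMDP as $k\to\infty$.*

*(ii) If $\Delta$ is not power bounded, every sound planner earns zero in every CCMDP whose initial actions, other than stop, all have positive risk.*

Part (ii) places no limit on the number of samples. It covers the functions $0.002x$ and $(1-e^{-0.4x})(0.015+0.001x)$ used by Ayton and Williams, under any rescaling of reward. For these, a sound planner must decline even a sole action that has risk $10^{-9}$ and pays 1 whenever it does not fail. Vulcan is outside the scope of (ii) because it can list outcomes.

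The guard in part (i) is built from two procedures, which we state in the generality needed later. Let $\Gamma$ be a risk bounding function satisfying (1), and let $K$ be a positive integer. Suppose we can draw independent copies of a pair $Z=(U,Y)\in[0,1]\times[0,K]$ with mean $(u,y)$. Define

$$F(u',y')=\frac{(y'-\Gamma(u'))^+}{K},\qquad \varphi=(y-\Gamma(u))^+ .$$

The function $F$ is convex with values in $[0,1]$. Write $\bar Z_N$ for the mean of $Z_1,\dots,Z_N$, and $\bar Z_N^{-i}$ for the mean with $Z_i$ omitted.

> **Algorithm 1: Audit**
>
> 1. Draw $Z_1$. Continue with probability $F(Z_1)$, and otherwise return.
> 2. For $N=2,3,\dots$, draw $Z_N$. Continue with probability $F(\bar Z_N)\big/\big(\frac1N\sum_{i\le N}F(\bar Z_N^{-i})\big)$, and otherwise return. Here $0/0=0$.

> **Algorithm 2: Gate**
>
> 1. Run $K$ independent audits, one after another.
> 2. Draw $m$ fresh pairs. Score a point with probability $(c/2)^{m+1}U_1\cdots U_m$.
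> 3. Launch if $m+1$ points have been scored. Otherwise begin a new round at step 1.

**Lemma 2.** *The number $L$ of draws in an audit satisfies $\mathbb P[L>N]=\mathbb EF(\bar Z_N)$ for all $N\ge1$. In particular, $\mathbb P[L=\infty]\ge\varphi/K$.*

*Proof.* Since $\bar Z_N$ is the average of the $\bar Z_N^{-i}$, convexity makes the ratio in step 2 at most 1.

Fix $N$ values and present them in uniformly random order. We claim that the audit continues past all of them with probability $F(\bar Z_N)$. This holds for $N=1$. For larger $N$, condition on the last value. By induction, the audit passes the first $N-1$ values with probability $\frac1N\sum_iF(\bar Z_N^{-i})$. The final ratio does not depend on the order, so the product is $F(\bar Z_N)$. This remains true when the denominator vanishes, since then $F(\bar Z_N)=0$.

The draws are exchangeable, which gives the identity. Jensen's inequality gives the last assertion. ∎

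**Lemma 3.** *The probability $p$ that Gate launches satisfies $(pu,py)\in\mathcal R_\Gamma$.*

*Proof.* Step 2 scores with probability $D=(c/2)^{m+1}u^m$. If $u=0$ then $p=0$. If $\varphi=0$ the claim follows from convexity. Assume that both are positive.

By Lemma 2, step 1 finishes with probability $f\le(1-\varphi/K)^K\le1/(1+\varphi)$. Therefore

$$p=\left(\frac{fD}{1-f(1-D)}\right)^{m+1}\le\left(\frac D{D+\varphi}\right)^{m+1}.$$

Suppose $\varphi\ge1$. Then $p\le D/\varphi^{m+1}$, which gives $2\varphi p\le c(pu)^{m/(m+1)}\le\Gamma(pu)$. Since $y=\Gamma(u)+\varphi\le2\varphi$, the claim follows.

Suppose $\varphi<1$, and put $p'=D/(D+(1-D)\varphi)\ge p$. The region $\mathcal R_\Gamma$ contains $(u,\Gamma(u))$. It also contains $(Du,D\Gamma(u)+D)$, because

$$2D=c(Du)^{m/(m+1)}\le\Gamma(Du).$$

The weights $p'(1-\varphi)$ and $p'\varphi/D$ sum to one, and the corresponding combination of these two points is $(p'u,p'y)$. Scaling toward the origin gives $(pu,py)$. ∎

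Interrupting Gate can only reduce $p$, so Lemma 3 remains true under any time limit.

*Proof of Theorem 1(i).* Run Gate with $\Gamma=\Delta$, $K=1$ and $Z=(v,\rho)$. Lemmas 1 and 3 give soundness.

For $u>0$, concavity and monotonicity imply

$$\Gamma(u')\ge\Gamma(u)-(u-u')^+/u.\tag{2}$$

Both coordinates of $Z$ have variance at most 1, so Lemma 2 gives

$$\mathbb P[L>N]\le\varphi+\frac{2}{u\sqrt N}.\tag{3}$$

A feasible policy of positive reward has $\varphi=0$ and $D>0$. Every audit then returns almost surely, and Gate launches almost surely.

For the planner, let $\eta=k^{-1/4}$ and divide $k/2$ calls equally among the state-action pairs. With probability tending to one, the empirical model estimates $x$ and $er$ within $\eta$ for all policies. Indeed, the two rollout laws differ in total variation by at most $n$ times the largest one-step error.

Choose $\hat\pi$ to maximize $\hat x$ subject to $\widehat{er}\le\Delta(\min(1,\hat x+\eta))+\eta$. Run Gate on $\hat\pi$ for at most $k/(2n)$ rollouts. This planner is sound.

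Let the optimal feasible reward be $x^*$, which we may assume positive. When the estimates are accurate, every feasible policy meets the empirical constraint, so $x(\hat\pi)\ge x^*-2\eta$. By (2), the violation of $\hat\pi$ is $\varphi\le2\eta+2\eta/x(\hat\pi)$, which tends to zero. Also $D$ is bounded away from zero. By (3), the probability of not launching within $J(N+m)$ rollouts is at most

$$\mathbb P[\mathrm{Bin}(J,D)\le m]+J\left(\varphi+\frac2{u\sqrt N}\right).$$

Letting $k$, then $N$, then $J$ tend to infinity shows that the reward converges to $x^*$. ∎

*Proof of Theorem 1(ii).* Suppose a sound planner earns positive reward in such a CCMDP. Let $r_0>0$ be the least risk of an initial action other than stop. For some $j\ge1$, there is probability $c_0>0$ that the planner launches within $j$ calls and its first action is not stop.

For $\theta\in(0,1]$, modify each law $Q(\cdot\mid s_0,a)$ so that it returns $s_\bot$ with probability $1-\theta$ and otherwise behaves as before. Let $p$ be the probability, in the modified CCMDP, that the planner launches with a first action other than stop. Coupling the first $j$ calls gives $p\ge c_0\theta^j$.

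The risk is now at least $r_0p$ and the reward is at most $\theta p$, so soundness gives $(\theta p,r_0p)\in\mathcal R_\Delta$. Scaling this point by $c_0\theta^j/p$ yields

$$r_0c_0\theta^j\le\Delta(c_0\theta^{j+1})\le\Delta(\theta^{j+1}).$$

This is (1) with $m=j$ and $c=r_0c_0$, a contradiction. ∎

## 7. Janus: An Audit Based Algorithm

The lossless guard can have infinite expected cost. Janus accepts a small loss in return for a cost that depends on the shape of the risk bounding function and not on its scale.

**Theorem 2.** *Let $\delta\in(0,1]$.*

*(i) For $\Delta\equiv\delta$ and each integer $K\ge1$, there is a sound guard that, on every feasible policy, has expected cost at most $2K$ and interferes with probability at most $1/K$. Its loss is at most $1/K$.*

*(ii) Let $\Delta=\delta\Gamma$, where the risk bounding function $\Gamma$ satisfies (1). For $x_0\in(0,1]$ and $\varepsilon\in(0,\frac12]$, there is a sound guard with loss at most $\varepsilon$ and expected cost at most $C/\varepsilon$ on every feasible policy of reward at least $x_0$. The constant $C$ depends only on $c$, $m$ and $x_0$.*

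Soundness holds for all policies, including those of reward below $x_0$. On an infeasible policy the guard may run forever, and it remains sound if interrupted.

> **Algorithm 3: Janus**, with parameters $K$ and $\eta$
>
> 1. From each rollout compute $X=\rho/\delta$ and
> $$U=(1-\eta)\,v\,e^{-X/K},\qquad Y=(1-\eta)\,K(1-e^{-X/K}).$$
> 2. Run Gate on these pairs. In part (i), take $\Gamma\equiv1$ and launch as soon as the first $K$ audits return.
> 3. On launch, stop at once with probability $\eta$. Otherwise draw $\tau$ from the exponential law with mean $K$, and execute $\pi$ with cap $\delta\tau$.

We use one classical fact. If $\xi_1,\xi_2,\dots$ are independent and identically distributed, with mean $-d<0$ and finite variance $\sigma^2$, then

$$\sum_{N\ge1}\mathbb E(\bar\xi_N)^+=\mathbb E\sup_{N\ge0}\sum_{i\le N}\xi_i\le\frac{\sigma^2}{2d}.\tag{4}$$

The identity follows from Spitzer (1956), and the inequality is due to Kingman (1962).

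*Proof of Theorem 2.* By Lemma 1, averaged over $\tau$, the policy in step 3 has risk at most $\delta y$ and reward at least $u$.

Put $Y_0=K(1-e^{-X/K})$. Then $X=-K\log(1-Y_0/K)\ge Y_0+Y_0^2/(2K)$. A quadratic gain of this kind also underlies the soft truncation of Catoni (2012). A feasible policy of reward $x$ has $\mathbb EX\le\Gamma(x)\le1$, and hence

$$y\le(1-\eta)\Gamma(x)-\frac{\mathbb EY^2}{2K},\qquad u\ge(1-\eta)\left(x-\frac1K\right).\tag{5}$$

By Lemma 2, the expected cost of $K$ audits is

$$K+\sum_{N\ge1}\mathbb E\big(\bar Y_N-\Gamma(\bar U_N)\big)^+.\tag{6}$$

(i) Take $\eta=0$. The launch probability is at most $1/(1+(y-1)^+)$, so the overall risk is at most $\delta$.

For a feasible policy, (5) gives $1-y\ge\mathbb EY^2/(2K)$. By (4), the sum in (6) is at most $K$; it is zero if $Y$ vanishes identically. So the guard launches almost surely, at expected cost at most $2K$. Both the loss and the probability of stopping early are at most $\mathbb P[X>\tau]\le\mathbb EX/K\le1/K$.

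(ii) Soundness follows from Lemma 3. Set

$$b=\max_{0\le w\le1}\left(cw^{m/(m+1)}-\frac{2w}{x_0}\right)\in(0,1],\qquad \eta=\frac\varepsilon2,\qquad K=\left\lceil\frac4{\eta bx_0}\right\rceil .$$

For a feasible policy with $x\ge x_0$, (5) gives $x-u\le\varepsilon$ and $u\ge x_0/2$. Also $u<1$.

Let $w\mapsto b'+\lambda w$ be a supporting line of $\Gamma$ at $u$. Then $0\le\lambda\le1/u\le2/x_0$, and so (1) implies $b'\ge b$. Using $\Gamma(x)\le b'+\lambda x$ in (5),

$$d:=\Gamma(u)-y\ \ge\ \eta b-\frac\lambda K+\frac{\mathbb EY^2}{2K}\ \ge\ \frac{\eta b}2+\frac{\mathbb EY^2}{2K}.$$

By (2),

$$(\bar Y_N-\Gamma(\bar U_N))^+\le(\bar Y_N-\Gamma(u))^++(\bar Y_N-\Gamma(u)+1-\bar U_N/u)^+.$$

Each term on the right is the positive part of an average of independent variables with mean $-d$. Their variances are at most $\mathbb EY^2$ and $2\mathbb EY^2+4/x_0$, respectively. By (4), the sum in (6) is at most

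$$\frac{3\mathbb EY^2+4/x_0}{2d}\le4K.$$

A round therefore has expected cost at most $5K+m$. The expected number of rounds is $(m+1)/D$, where $D\ge(c/2)^{m+1}(x_0/2)^m$. Wald's identity gives expected cost at most $C/\varepsilon$. In particular the guard launches almost surely, and its loss is at most $x-u\le\varepsilon$. ∎

## 8. JanusFB: A Fixed Budget Algorithm

We now require a decision after at most $k$ rollouts. A margin of order $k^{-1/2}$ might seem unavoidable. It can be avoided by intervening only on an unlikely event whose probability rises steeply with the violation.

**Theorem 3.** *For $\Delta\equiv\delta>0$, there is a sound guard using at most $k$ rollouts whose loss on every feasible policy is at most*

$$\frac{1+o(1)}{e\sqrt{k\log k}}.$$

*The $o(1)$ depends only on $k$.*

The guard chooses a cap that saves much risk per interruption. The following lemma shows that the available saving controls the standard deviation. Its proof uses the quantile form of the classical formula for variance in terms of mean residual life (Hall & Wellner, 1981).

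**Lemma 4.** *Let $W\ge0$ be bounded and $0<\alpha<\frac12$. If $\mathbb E(W-w)^+\le M\,\mathbb P[W>w]^{1-\alpha}$ for all $w\ge0$, then $\operatorname{Var}W\le M^2/(1-2\alpha)$.*

*Proof.* Let $f(p)=\inf\{w\ge0:\mathbb P[W>w]\le p\}$ and $J(p)=\int_0^pf$. Then

$$J(p)-pf(p)=\mathbb E(W-f(p))^+\le Mp^{1-\alpha}.$$

Almost everywhere, $(J^2/p)'=f^2-(J/p-f)^2$. Integrating gives

$$\operatorname{Var}W=\int_0^1(J/p-f)^2\,dp\le M^2\int_0^1p^{-2\alpha}\,dp.\qquad∎$$

Fix $\alpha\in(0,\frac18)$. Put $\ell=\log k$, $\zeta=1/(\ell\sqrt k)$, $N=k-\lceil\alpha k\rceil$ and $X=\rho/\delta$. The product $\Lambda$ below is the usual betting statistic for a mean (see Waudby-Smith & Ramdas, 2024).

> **Algorithm 4: JanusFB**
>
> 1. From $\lceil\alpha k\rceil$ pilot rollouts, form the empirical version $\hat G$ of $G(w)=\mathbb P[\min(X,k)>w]$. Let $H=\min\{w\ge0:\hat G(w)\le\zeta\}$.
> 2. Let $M$ be the maximum of $\hat G(w)^{\alpha-1}\int_w^H\hat G$ over $0\le w<H$, attained at $w_*$, and put $\psi=\hat G(w_*)$. If $H=0$ or $M<\frac12$, set $\tau=H$ and go to step 5.
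> 3. Set
> $$B=\sqrt N\psi^{1-\alpha},\quad t=(1-2\alpha)\sqrt{2\log B},\quad\lambda=\frac t{M\sqrt N},\quad\beta=\frac{1+\alpha}{etB}.$$
> From $N$ fresh rollouts compute $W_i=\min(X_i,H)$ and $\Lambda=\prod_i(1+\lambda(W_i-1))$.
> 4. If $\Lambda\ge k$, set $\tau=0$. Otherwise set $\tau=w_*$ with probability $A=\min(1,\beta\Lambda)$, and $\tau=H$ with the remaining probability.
> 5. Independently, reset $\tau$ to 0 with probability $1/k$. Launch $\pi$ with cap $\delta\tau$.

*Proof of Theorem 3.* Throughout, $k$ is large in terms of $\alpha$, and all error terms are bounded in terms of $k$ and $\alpha$ alone. By Lemma 1, we must show that $\mathbb E\min(X,\tau)\le1$ always, and bound $\mathbb P[X>\tau]$ when $\mathbb EX\le1$. Here $X$ is independent of $\tau$.

Note that $\tau\le H\le k$. If step 3 is reached, then $\zeta<\psi\le1$. Hence $k^{\alpha/3}\le B\le\sqrt k$, $\lambda=o(1)$ and $\beta\le1/B$.

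**The pilot.** Call the pilot good if $|\hat G(w)-G(w)|\le\max(G(w),\zeta)/\ell$ for all $w\ge0$. To bound the probability of a bad pilot, transform the sample to uniform variables. Apply Chernoff's bound at each point $p$ of a grid of spacing $\zeta/(4\ell)$, with tolerance $\max(p,\zeta)/(4\ell)$, and interpolate by monotonicity. The probability is at most

$$O(\ell/\zeta)\exp\big(-\Omega(\alpha k\zeta/\ell^2)\big)\le k^{-3}.$$

Condition on a good pilot. Then $G(H)\le2\zeta$, and $G=(1+o(1))\hat G$ uniformly on $[0,H)$. Let $W=\min(X,H)$ have mean $\mu$ and variance $\sigma^2$.

If step 3 is skipped, then $\mu=\int_0^HG<1$. Otherwise Lemma 4 gives $\sigma^2\le(1+o(1))M^2/(1-2\alpha)$. Together with the definition of $w_*$, this yields

$$N\lambda^2\sigma^2\le(2+o(1))(1-2\alpha)\log B,\qquad \mathbb E(W-w_*)^+=(1+o(1))\frac{tB}{N\lambda}.\tag{7}$$

**Soundness.** We show that $\mathbb E\min(X,\tau)\le1$ before the reset. This is clear if $\mu\le1$, so let $z=N\lambda(\mu-1)>0$. Step 4 gives

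$$\mathbb E\min(X,\tau)\le\mu-\mathbb EA\cdot\mathbb E(W-w_*)^+.$$

By (7), a sufficient condition is

$$\mathbb EA\ge(1+\alpha/2)\,\frac z{tB}.\tag{8}$$

*Case 1: $z\le z_1:=\frac\alpha2\log B$.* Here $\mathbb E\Lambda=(1+z/N)^N=(1-o(1))e^z$, and $\mathbb E\Lambda\le B^{\alpha/2}$. Each factor of $\Lambda$ is at least $1-\lambda$ and has mean at least 1. Taylor's theorem about that mean, followed by (7), gives

$$\mathbb E\Lambda^{1+\alpha}\le(\mathbb E\Lambda)^{1+\alpha}\exp\left(\frac{\alpha(1+\alpha)N\lambda^2\sigma^2}{2(1-\lambda)}\right)\le(\mathbb E\Lambda)^{1+\alpha}B^{\alpha(1-\alpha)}.$$

Since $\min(1,a)\ge a-a^{1+\alpha}$ for $a\ge0$,

$$\mathbb EA\ge\beta\,\mathbb E\Lambda\,\big(1-B^{-\alpha^2/2}\big)=(1-o(1))\beta e^z.\tag{9}$$

The inequality $e^z\ge ez$ now gives (8).

*Case 2: $z_1<z\le5\ell$.* Multiply every $W_i$ by the constant in $(0,1)$ that reduces $z$ to $z_1$. This decreases $\Lambda$ pointwise and does not increase the variance. Thus (9) gives $\mathbb EA\ge(1-o(1))\beta B^{\alpha/2}$. Since $B^{\alpha/2}/\ell\to\infty$, (8) follows.

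*Case 3: $z>5\ell$.* We bound the risk directly. Scale in the same way to $z=5\ell$. Taylor's theorem for the reciprocal of each factor gives

$$\mathbb E\Lambda^{-1}\le(1+5\ell/N)^{-N}\exp\big((1+o(1))N\lambda^2\sigma^2\big)\le2k^{-5}B^2\le2k^{-4}.$$

Hence $\mathbb P[\Lambda<k]\le2k^{-3}$, and $\mathbb E\min(X,\tau)\le2k^{-2}\le1$.

Including bad pilots and the reset, we obtain $\mathbb E\min(X,\tau)\le(1-1/k)(1+k^{-2})\le1$.

**Loss.** Suppose $\mathbb EX\le1$. Then $\mathbb E\Lambda\le1$, so $\mathbb P[\Lambda\ge k]\le1/k$ and $\mathbb EA\le\beta$. On a good pilot, $\mathbb P[X>H]\le2\zeta+1/k$. The caps $0$ and $H$ and the bad pilots therefore contribute $o(1/\sqrt{k\ell})$ to the loss. The cap $w_*$ contributes at most

$$\beta G(w_*)=(1+o(1))\frac{(1+\alpha)\psi^\alpha}{e\,t\sqrt N}.$$

The derivative of $\log(\psi^\alpha/t)$ with respect to $\log\psi$ is $\alpha-(1-\alpha)/(2\log B)$, which is positive. So $\psi^\alpha/t$ is largest at $\psi=1$, where $t=(1-2\alpha)\sqrt{\log N}$. The loss is at most

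$$\frac{1+\alpha+o(1)}{(1-2\alpha)\sqrt{1-\alpha}}\cdot\frac1{e\sqrt{k\log k}}.$$

Let $\alpha$ tend to zero sufficiently slowly with $k$. For the finitely many remaining $k$, never launch. ∎

## 9. Lower Bounds

Two small domains show that these guarantees are tight. Each consists of a pair of CCMDPs that differ only in $Q$. We may assume that a guard draws all its coins before launch, so that it outputs a deterministic stopping rule.

### 9.1 Fork Domain

**Theorem 4.** *Let $0<\Delta(\frac12)\le\frac14$ and $0<\varepsilon\le\frac1{64}$. There is a CCMDP with a feasible policy of reward $\frac12$ on which every sound guard with loss at most $\varepsilon$ has expected cost at least $1/(256\varepsilon)$.*

*Proof.* A riskless first action leads to a rough state with probability $\theta$, and to a calm state otherwise. From the calm state, a riskless action pays $\frac12$. From the rough state, an action of risk $r=2\Delta(\frac12)$ pays $1/(2-2r)$ on survival. The policy that never stops has reward $\frac12$ and risk $\theta r$, so it is feasible at $\theta_0=\frac12$.

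Put $w=32\varepsilon$ and $\theta_1=(1+w)/2$. Let $p_i$ be the probability, under $\theta_i$, that the guard does not launch or chooses a rule that avoids the risky action. The loss under $\theta_0$ is at least $p_0/4$, so $p_0\le4\varepsilon$. Soundness under $\theta_1$ requires $\theta_1r(1-p_1)\le r/2$, so $p_1\ge w/(1+w)\ge16\varepsilon$.

For a bounded stopping time, its expectation under $\theta_0$ times the relative entropy of one observation is at least the relative entropy of any binary decision made by then (Kaufmann et al., 2016, Lemma 1). One rollout has relative entropy $-\frac12\log(1-w^2)\le w^2$. Binary relative entropy is at least the squared difference of the square roots of the two probabilities.

Apply this to the guard interrupted after $N$ rollouts, and let $N\to\infty$. The expected cost is at least

$$\frac{(\sqrt{p_1}-\sqrt{p_0})^2}{w^2}\ge\frac1{256\varepsilon}.\qquad∎$$

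For constant $\Delta$, this domain also separates Theorem 3 from conformal methods. A rule valid for all exchangeable data must meet the bound on average over the $k+1$ ways of holding out one history (Bai & Ramdas, 2026, Lemma 3.1). If $J$ of the histories are rough, it must stop at least $(J-\frac{k+1}2)^+$ of them in expectation. Its loss under $\theta_0$ is therefore $\Omega(k^{-1/2})$.

### 9.2 Corridor Domain

**Theorem 5.** *Let $\Delta\equiv\delta\in(0,\frac12]$. Every sound guard using at most $k$ rollouts has, on some feasible policy, loss at least*

$$\frac{(1-\delta)^2-o(1)}{e\sqrt{k\log k}},$$

*where the $o(1)$ depends only on $k$.*

*Proof.* Each advance along a corridor has risk $r$. Given survival, the corridor ends with reward 1 with probability $1-e^{-\theta}$, and otherwise continues. A stopping rule is a limit $j\in\{0,\dots,n\}$ on the number of advances. With $w=(1-r)e^{-\theta}$, its risk and reward are

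$$\frac r{1-w}(1-w^j)\qquad\text{and}\qquad\left(1-\frac r{1-w}\right)(1-w^j).$$

Take

$$n=k^2,\quad h=\frac1{\sqrt{k\log k}},\quad\theta_0=\frac1k,\quad\theta_1=(1-h)\theta_0,\quad r=\frac{\delta(1-e^{-\theta_0})}{1-\delta e^{-\theta_0}}.$$

Subscripts 0 and 1 refer to the two values of $\theta$. We have $r/(1-w_0)=\delta$, so always advancing is feasible under $\theta_0$. Let $J$ be the guard's limit, with $J=0$ if it does not launch, and put $A=w_0^J\in[0,1]$. The loss under $\theta_0$ is at least $(1-\delta)(\mathbb E_0A-e^{-k})$.

Soundness under $\theta_1$ requires

$$\mathbb E_1w_1^J\ge\frac{w_1-w_0}{1-w_0}=(1-\delta)\frac{e^{h\theta_0}-1}{e^{\theta_0}-1}=(1-\delta-o(1))h.$$

Now $w_1^J\le A^{1-h}\le k^{2h}A+1/k$, as one sees by considering whether $A\ge k^{-2}$. Since $k^{2h}\to1$, it follows that $\mathbb E_1A\ge(1-\delta-o(1))h$.

Under $\theta_i$, a rollout can be generated by drawing an exponential variable $E$ of rate $\theta_i/\theta_0$ and ending the corridor at step $\lceil E/\theta_0\rceil$. Let $\mathcal L$ be the likelihood ratio of $\theta_1$ to $\theta_0$ for $k$ such variables. Under $\theta_1$,

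$$\log\mathcal L=O(kh^2)+\frac h{1-h}(\Sigma-k),$$

where $\Sigma$ is a sum of $k$ standard exponentials and $kh^2\to0$. For fixed $\alpha>0$, Chernoff's bound gives

$$\mathbb P\big[\Sigma-k>(1+\alpha/2)\sqrt{k\log k}\big]=O\big(k^{-(1+\alpha/2)^2/2}\big)=o(h).$$

Thus $\mathbb P_1[\mathcal L>e^{1+\alpha}]=o(h)$, and $\mathbb E_1A\le e^{1+\alpha}\mathbb E_0A+o(h)$. Letting $\alpha\to0$ completes the proof. ∎

## 10. Conclusions

We have classified the risk bounding functions that can be enforced exactly from a simulator. Power bounded functions can be enforced without loss. For all others, some knowledge beyond samples, such as the outcome lists used in Vulcan's cleanup, is indispensable. A designer who has only a simulator should therefore replace a proportional bound by one with a positive intercept or a slightly smaller exponent.

For power bounded functions, guarding a feasible policy whose reward is bounded below costs $\Theta(1/\varepsilon)$ expected rollouts at loss $\varepsilon$, however small the permitted risk. For small constant bounds, the optimal loss with $k$ rollouts is asymptotically $1/(e\sqrt{k\log k})$.

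These rates concern enforcement, and do not include the cost of finding a good policy. They also rely on known immediate risks and a safe way to stop. We have not determined the optimal fixed budget loss for nonconstant functions, or closed the factor $(1-\delta)^2$ between Theorems 3 and 5.
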